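# Privacy Amplification by Sampling Needs Only Constant Memory-Access Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by sampling assumes that the sample is secret. A host that watches the memory accesses of a trusted execution environment can break this assumption. The known remedy is oblivious sampling, which costs either a logarithmic factor in accesses or a polynomially large private memory. We show that neither cost is needed.

After one initial shuffle, our algorithm produces exactly independent Poisson samples with $O(1)$ amortized accesses per sampled record and private memory for $O(1)$ records. Its access pattern is not oblivious. Nevertheless, for adaptive queries of constant Rényi privacy loss, the pattern and the answers together satisfy the standard privacy bounds for perfectly hidden sampling. The price is an arbitrarily small relative increase in the sampling rate and inverse-polynomial error terms. For queries of privacy loss $\rho$ and private memory $M$, the overhead is $O(1+\rho/\log M)$. Both this overhead and the initial cost are optimal for algorithms that treat records as indivisible.

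## 1 Introduction

Holders of medical, financial and other personal records often run their analyses on machines that they do not control. Sasy and Ohrimenko [21] proposed a framework for this setting with two protections. A trusted execution environment (TEE) keeps the records from the host, and differential privacy (DP) limits what the analyst learns from the answers. Each query runs on a small random sample, as in mini-batch training. Sampling at rate $\gamma$ multiplies the privacy loss of a query by roughly $\gamma$. This *amplification* underlies private stochastic gradient descent (SGD) [1, 6].

**The cost of a secret sample.** The dataset does not fit in the TEE, so the host sees which cells are read. Sasy and Ohrimenko observed that this defeats amplification. They designed *oblivious* samplers, whose accesses are independent of the samples. For $n$ records, an epoch costs $O(cn)$ accesses with private memory $O(n^{1/c})$, or $O(n\log n)$ accesses with constant private memory. When $\gamma\le n^{-\Omega(1)}$, an oblivious sampler that moves whole records cannot improve this trade-off (§5).

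Obliviousness, however, is only a means to amplification. We ask how many accesses amplification itself requires.

**Amplification without obliviousness.** An oblivious sampler remains secure against an observer who is told the contents of all earlier samples. A DP answer reveals much less: a query of privacy loss $\rho$ gives $O(\rho)$ bits of evidence about any one record. It should therefore suffice to give each record that was read $O(1+\rho)$ fresh bits of uncertainty about its location, rather than $\log n$.

Our algorithm reads public random positions and then shuffles them in small groups. The main step of the analysis shows that the evidence left by these incomplete shuffles does not accumulate. This holds for polynomially many adaptive queries, even if the adversary knows the location of every other record.

| Sampler | Private memory | Accesses for $E$ epochs | Amplification |
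|---|---|---|---|
| Direct reads | $O(1)$ | $O(nE)$ | lost |
| Oblivious [21] | $O(n^{1/c})$ | $O(cnE)$ | kept |
| Oblivious [21] with [2], or oblivious RAM [4] | $O(1)$ | $O(nE\log n)$ | kept |
| Theorem 1 | $O(1)$ | $O(nE+n\log n)$ | kept, up to $1+\eta$ |

*Table 1: Samplers for queries of constant privacy loss. Here $\eta>0$ is any constant.*

**Contributions.** **(i)** We give an online Poisson sampler that keeps amplification with overhead $O(1+\rho/\log M)$, for expected sample sizes as small as one. **(ii)** For large samples and small $\rho$, we reduce the overhead to $1+\eta+O(\rho)$, which is nearly the cost of reading the samples unprotected. **(iii)** We prove a lower bound that matches (i) for indivisible records. Below this overhead, the privacy loss has the same order as if the samples were public.

## 2 Notation and Background

A dataset $\mathcal D$ has $n$ entries with keys $1,\dots,n$. Each entry holds a record or the null value $\bot$. Two datasets are *neighbours* if they differ in one entry, which is $\bot$ in one of them. This is the usual relation for Poisson sampling, and §4.1 also treats substitution. A *Poisson sample* includes each entry independently with probability $\gamma$. A run of $T$ samples makes $E=\gamma T$ epochs.

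**Trusted execution environment.** The sampler has private memory for $M\ge2$ entries and a constant number of counters. An external cell holds one entry and $O(\log n)$ extra bits. As in [21], cells are re-encrypted when written, and we treat encryption as ideal. The host passively observes the *trace*: the addresses and types of the accesses, and the moments at which samples end.

A sample is streamed to the query, which ignores dummies and nulls. The query's own state and computation are hidden and are not charged to the sampler. The *overhead* is the expected amortized number of accesses per sample, divided by $\gamma n$.

**Oblivious shuffle.** The procedure $\mathsf{oblshuffle}$ permutes $s$ cells uniformly at random, with a trace that is independent of the permutation and of the contents. It takes $O(s(1+\log_M s))$ expected accesses. To implement it, attach random tags from $[s^3]$, sort them with a sorting network, and repeat if a scan finds two equal tags. Networks of depth $O(1+\log_M s)$ whose gates each sort $M$ items exist by [2, 11].

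**Differential privacy.** Two distributions are $(\epsilon,\delta)$-*indistinguishable* if each assigns every event at most $e^\epsilon$ times the other's probability, plus $\delta$. The host and the analyst collude. Their *view* consists of their coins, the trace and the answers, and each query may depend on the view so far. The view is $(\epsilon,\delta)$-DP if its distributions on any two neighbours are $(\epsilon,\delta)$-indistinguishable.

A *query* $\mathcal M$ is a randomized function of a set of keyed records. For a set $B$ and a further record $x$, write
$$\mu_0=\mathcal M(B),\qquad \mu_1=\mathcal M(B\cup\{x\}),\qquad L=d\mu_1/d\mu_0 .$$
The query is $(p,\rho)$-*Rényi DP* (RDP) [19] if the order-$p$ Rényi divergences between $\mu_0$ and $\mu_1$, in both directions, are always at most $\rho$. In that case $L>0$ almost surely, and under $\mu_0$,
$$\mathbb E L=1,\qquad \mathbb E L^r\le K:=e^{(p-1)\rho}\quad(0\le r\le p).\tag{1}$$
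We take $p\ge2$ and let $\chi\le K-1$ be an upper bound on $\mathbb E(L-1)^2$ for all queries. An $\epsilon_0$-DP query has $\rho=\epsilon_0$. A step of private SGD with Gaussian noise multiplier $\sigma$ has $\rho=p/(2\sigma^2)$ and $\chi=e^{1/\sigma^2}-1$.

## 3 Privacy via Sampling with Visible Accesses

**Hidden sampling.** A pair of distributions $(P,Q)$ *dominates* a query if, for all $B$ and $x$, some randomized map sends $P$ to $\mu_1$ and $Q$ to $\mu_0$. For private SGD one takes $P=\mathcal N(1,\sigma^2)$ and $Q=\mathcal N(0,\sigma^2)$. Put $P_\gamma=(1-\gamma)Q+\gamma P$.

Tight accountants for $T$ hidden Poisson samples compute the indistinguishability of $P_\gamma^{\otimes T}$ and $Q^{\otimes T}$ [23]. For small $\gamma$, the privacy loss of private SGD is approximately normal with variance $T\gamma^2\chi$ and mean half of that [8]. These are our benchmarks.

**Theorem 1.** *For all $a\ge1$ and $\eta\in(0,1]$ there are constants $p$ and $C$ with the following property. Let $\rho>0$ and $1/n\le\gamma\le e^{-C(1+\rho)}$. Then Algorithm 1 satisfies the statements below, where hidden constants depend only on $a$ and $\eta$.*

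1. *Its samples are exactly independent Poisson samples of rate $\gamma$.*
2. *It uses $O(n)$ external cells. After a setup of $O(n(1+\log_M n))$ expected accesses, its overhead is $O(1+\rho/\log M)$.*
3. *For $T$ adaptively chosen $(p,\rho)$-RDP queries, the view is $(\epsilon,\delta+Tn^{-a})$-DP in each of the following cases.*

   *(a) $\gamma\ge n^{-0.9}$, the pair $(P,Q)$ dominates every query, and $P_{(1+\eta)\gamma}^{\otimes T}$ and $Q^{\otimes T}$ are $(\epsilon,\delta)$-indistinguishable.*

   *(b) $\gamma<n^{-0.9}$, $\delta\in(0,1)$, and, with $V=(1+\eta)T\gamma^2\chi$,*
   $$\epsilon=V/2+\sqrt{2V\ln(1/\delta)}+n^{-0.8}\ln(1/\delta).$$

By part 1, every analysis has exactly the accuracy that it has with ordinary Poisson sampling. By part 3(a), an existing accountant can be used with a slightly larger rate. Part 3(b) includes SGD with one expected record per step. Some upper limit on $\gamma$ is natural, since even hidden sampling amplifies little once $\gamma e^{\rho}$ is large.

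When each query leaks little, hiding the samples is almost free.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\rho\le1$ and $\gamma\ge n^{-0.9}$. There is a sampler with $M=2$ and setup cost $O(n\log n)$ that satisfies parts 1 and 3 and has overhead $1+\eta+O(\rho)$.*

## 4 Sampling Algorithms

### 4.1 Poisson sampling with local remixing

As a warm-up, add dummies to the dataset, shuffle the array once, and answer each query on a public Poisson sample of its slots. An adversary who knows where all other entries are still has $f$ candidate slots for its target, where $f-1$ is the number of dummies.

Suppose every query has $\mathbb E(L-1)^2=\chi$. Summing over pairs of candidates shows that the likelihood ratio of the view has second moment
$$\Big(1-\frac1f\Big)(1+\gamma^2\chi)^T+\frac1f\,(1+\gamma\chi)^T .$$
The first term is essentially the value for hidden sampling. The second grows like $e^{\chi E}/f$, because evidence builds up on individual slots. Our algorithm stops this growth by shuffling recently read slots in small groups.

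**Preliminaries.** Set
$$p=\lceil200(a+4)\rceil,\quad \Lambda=\lceil306/\eta\rceil,\quad N=\Lambda n,\quad R=\lceil C_1K^2\rceil,\quad G=\lceil\gamma N\rceil .$$
The constant $C_1\ge8$ depends only on $p$ and is fixed in Lemma 3. We choose $C$ last. It is large enough that $1/\gamma$, and hence $n$, exceeds every constant needed below, and that
$$K^p,\ R\ \le\ \gamma^{-0.01}\ \le\ n^{0.01}.\tag{2}$$

**Description.** The queries are divided into *windows* of length $R$. Each slot read in a window joins one of $G$ groups. When the window ends, every group is shuffled separately. The only secret coins of the sampler are those of the shuffles.

```
Algorithm 1: Poisson sampling with local remixing

Setup
1: arr <- the n entries of D, followed by N - n dummies
2: oblshuffle(arr)
3: U_1, ..., U_G <- empty sets

Query t = 1, 2, ...
4: S_t <- each slot of [N], independently with probability gamma
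5: read arr[b] for b in S_t; answer the query on the records read
6: put each b in S_t that has no group into a uniformly random group
7: if R divides t:
8:     for g = 1, ..., G:  oblshuffle(arr[U_g]);  U_g <- empty set
```

**Example.** Suppose that four candidate slots have probability $1/100$ each. They are read by four different queries, whose answers have likelihood ratios $3,\frac12,\frac14,\frac14$. The first slot is now three times as suspicious as before. If these are the candidate slots of one group, its shuffle averages their weights back to $1/100$.

**Correctness.** Every entry occupies exactly one slot, and $S_t$ is independent of everything before it. So, given the past, each entry is read independently with probability $\gamma$. This proves part 1.

**Performance.** Let $\theta=1-(1-\gamma)^R$ be the probability that a slot is read in a window. The size of a group is binomial with mean $h=N\theta/G$. By (2), and since $\gamma N\ge1$,
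$$R\gamma/2\le\theta\le R\gamma,\qquad R/4\le h\le R.\tag{3}$$
The set $S_t$ is generated by geometric skips, and the groups are kept as public lists. This takes $O(R\gamma N)$ expected accesses per window.

A binomial variable $X$ of mean $h$ satisfies $\mathbb E[X\log X]\le h\log(1+h)$, by size-biasing and Jensen's inequality. The shuffles of one window therefore take $O(R\gamma N(1+\log_M R))$ expected accesses. Since $\log R=O(1+\rho)$, part 2 follows.

**Security.** Fix neighbours $\mathcal D_1$ and $\mathcal D_0$ in which entry $i$ is $x$ and $\bot$, respectively. We strengthen the adversary. Its *extended view* also contains the sets $S_t$, the groups, and the slot of every entry other than $i$ at all times. Let $\mathbb P_c$ and $\mathbb E_c$ refer to the run on $\mathcal D_c$.

A slot is *free* if it holds entry $i$ or a dummy. The adversary knows which slots are free, and their number is always $f=N-n+1\ge N/2$. At query $t$, define $\mu_0$, $\mu_1$ and $L$ with $B$ the set of other records in $S_t$. Let $L_t$ be the value of $L$ at the answer.

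Let $w$ be the conditional distribution, under $\mathbb P_1$, of the slot of entry $i$ given the extended view so far. It is a function of that view, so we can also follow it under $\mathbb P_0$. Write $w_t$ for its value just before query $t$, and put
$$q_t=w_t(S_t),\qquad z_t=1+q_t(L_t-1).$$

**Lemma 1.** *The distribution $w$ starts uniform on the free slots. Query $t$ multiplies $w(b)$ by $L_t/z_t$ for $b\in S_t$ and by $1/z_t$ otherwise. A shuffle spreads the mass of its group evenly over the group's new free slots.*

*Given the past and $S_t$, answer $t$ has law $\mu_0$ under $\mathbb P_0$ and law $(1-q_t)\mu_0+q_t\mu_1$ under $\mathbb P_1$. Every other part of the extended view has the same conditional law under both. Hence $d\mathbb P_1/d\mathbb P_0=\prod_t z_t$ on extended views.*

*Proof.* A shuffle is a uniform permutation of its slots. The extended view reveals its restriction to the slots that are not free. The law of this restriction depends neither on the dataset nor on which free slot holds entry $i$. Given the restriction, the old free slots are mapped to the new ones by a uniform bijection. This proves the claims about the setup and the groups.

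Given the past, the public coins and the analyst's choices are independent of the dataset and of the slot of entry $i$. Under $\mathbb P_0$, the answer always has law $\mu_0$. Under $\mathbb P_1$, it has law $\mu_1$ if entry $i$ is read and law $\mu_0$ otherwise. Bayes' rule gives the update, and the chain rule gives the product. ∎

Thus query $t$ acts exactly like a query on a hidden sample of rate $q_t$, and it remains to control $q_t$. We measure how concentrated $w$ is by
$$\Phi_r(w)=N^{r-1}\sum_b w(b)^r .$$
The next lemma is the core of the analysis. It is proved in Appendix A. Let $\tau=n^{-0.85}$.

**Lemma 2.** *Under each of $\mathbb P_0$ and $\mathbb P_1$, with probability at least $1-Tn^{-a}$, the following event $\mathcal H_t$ holds for every $t\le T$.*

*(a) If $\gamma\ge n^{-0.9}$, the event is $q_t\le(1+\eta)\gamma$.*

*(b) If $\gamma<n^{-0.9}$, the event is that $\Phi_2(w_t)\le102$, $q_t\le\tau$ and $z_t\le1+\tau$.*

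Write $\mathcal H=\bigcap_{t\le T}\mathcal H_t$. It suffices to prove part 3 for the extended view.

*Proof of part 3(a).* Let $\gamma'=(1+\eta)\gamma$. A simulator receives $y_1,\dots,y_T$, drawn from $P_{\gamma'}^{\otimes T}$ or from $Q^{\otimes T}$. It generates an extended view step by step, using the common conditional laws of Lemma 1 for everything except the answers.

At query $t$, it aborts if $q_t>\gamma'$. Otherwise it selects $y_t$ with probability $q_t/\gamma'$, and a fresh draw from $Q$ with the remaining probability. It then applies the map that sends $(P,Q)$ to $(\mu_1,\mu_0)$. The resulting answer has law $(1-q_t)\mu_0+q_t\mu_1$ on the first kind of input and law $\mu_0$ on the second.

So the simulator's outputs, when it does not abort, have the laws $\mathbb P_1$ and $\mathbb P_0$ restricted to $\mathcal H$. By post-processing, every event $\mathcal F$ satisfies
$$\mathbb P_1(\mathcal F)\le\mathbb P_1(\mathcal F\cap\mathcal H)+Tn^{-a}\le e^\epsilon\,\mathbb P_0(\mathcal F)+\delta+Tn^{-a}.$$
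The same holds with the indices exchanged. ∎

*Proof of part 3(b).* Let $0<\lambda\le n^{0.8}$, let $s\in\{\lambda+1,-\lambda\}$, and put $y=z_t-1$. Note that $s(s-1)=\lambda(\lambda+1)$ and $(\lambda+2)\tau=o(1)$. For $|y|\le\tau$, Taylor's theorem gives
$$z_t^s\le1+sy+(1+\eta/3)\,\lambda(\lambda+1)\,y^2/2 .\tag{4}$$
For $y>\tau$ the right side is nonnegative. This is clear when $s=\lambda+1$, and when $s=-\lambda$ inequality (4) itself still holds. Since $y\ge-q_t$, the right side of (4) bounds $z_t^s\mathbf 1_{\mathcal H_t}$ whenever $q_t\le\tau$.

Under $\mathbb P_0$, given the past and $S_t$, the variable $y$ has mean $0$ and second moment at most $q_t^2\chi$. If $\Phi_2(w_t)\le102$, then averaging over $S_t$ and using $\gamma n\ge1$ gives
$$\mathbb E\,q_t^2\le\gamma^2+102\,\gamma/N\le(1+\eta/3)\gamma^2 .$$
If $q_t>\tau$ or $\Phi_2(w_t)>102$, then $\mathbf 1_{\mathcal H_t}=0$. As $(1+\eta/3)^2\le1+\eta$, we obtain
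$$\mathbb E_0[z_t^s\mathbf 1_{\mathcal H_t}\mid\text{past}]\le\exp\big(\lambda(\lambda+1)V/(2T)\big).$$

Let $\ell=\sum_t\ln z_t$. By Lemma 1, both $\mathbb E_1[e^{\lambda\ell}\mathbf 1_{\mathcal H}]$ and $\mathbb E_0[e^{-\lambda\ell}\mathbf 1_{\mathcal H}]$ are at most $e^{\lambda(\lambda+1)V/2}$. Take $\lambda=\min\{n^{0.8},\sqrt{2\ln(1/\delta)/V}\}$. Then $\epsilon\ge(\lambda+1)V/2+\ln(1/\delta)/\lambda$. Markov's inequality and Lemma 2 now bound both $\mathbb P_1(\ell>\epsilon)$ and $\mathbb P_0(-\ell>\epsilon)$ by $\delta+Tn^{-a}$, which proves the claim. ∎

**Observations.** Two datasets that differ by a substitution have a common neighbour. An $(\epsilon,\delta)$ guarantee in our sense therefore gives $(2\epsilon,(1+e^\epsilon)\delta)$-DP under substitution.

The algorithm also supports sampling without replacement, the other method considered in [21]. Let $\mathcal M$ take $m$ records and be $(p,\rho)$-RDP under substitution. Let $\mathcal M'(B)$ run $\mathcal M$ on a uniform $m$-subset of $B$, padding with default records if $|B|<m$. Two scans of the sample suffice to select the subset.

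The subsets of $B$ and $B\cup\{x\}$ can be coupled to differ in at most one record. So $\mathcal M'$ is $(p,\rho)$-RDP, by joint quasi-convexity of Rényi divergence, and Theorem 1 applies to it with $\gamma=(1+\eta)m/n$. On a dataset without nulls, a Chernoff bound shows that the $T$ subsets are within total variation distance $Te^{-\eta^2m/4}$ of independent samples without replacement.

### 4.2 Poisson sampling with rare reshuffling

For Theorem 2, return to the warm-up with $N=n+\lfloor\eta n\rfloor$ slots. Reshuffle the whole array after every
$$T_0=\lceil c_0\ln n/(\gamma\rho)\rceil$$
queries, where $c_0>0$ is a small constant depending on $p$.

The samples are exact, as before. Reading one costs at most $(1+\eta)\gamma n$ expected accesses, and reshuffling adds $O(n\log n/T_0)=O(\rho\gamma n)$ per sample. Lemma 1 applies with the whole array as one group. Appendix B proves Lemma 2(a) for this sampler, and the proof of part 3(a) is then unchanged.

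## 5 Lower Bounds

We use the balls-and-bins model [7, 15], in which records are *indivisible*. Entry $i$ starts in cell $i$, and the sampler has $M$ registers, with $2\le M\le n/2$. It may read a cell into a register, write a register or a dummy into a cell, and *deliver* the content of a register to the current sample. Deliveries are free and unseen, and an entry is delivered at most once per sample.

The sampler's choices do not depend on the values of the entries. We allow it unlimited external space, and unlimited private space for keys and coins. Both of our algorithms fit this model.

The hard query counts the non-null entries of the sample and adds noise. Put $\kappa=1/(2\sigma^2)$ for noise $\mathcal N(0,\sigma^2)$, and $\kappa=\epsilon_0$ for Laplace noise of scale $1/\epsilon_0$. This query is $(p,p\kappa)$-RDP. Call an answer *high* if it is at least $1$. A true count of one gives a high answer with probability $1/2$. A true count of zero does so with probability at most $e^{-\kappa}$.

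**Theorem 3.** *Let a sampler with indivisible records produce $T$ independent Poisson samples of rate $\gamma\ge1/n$ using $A$ expected accesses, where $E=\gamma T\ge200$. Suppose that the view is $(\epsilon,\delta)$-DP when every query is the noisy count.*

*(a) If $\epsilon\le\kappa E/8$ and $\delta\le1/2$, then $A=\Omega\big(nE(1+\kappa/\log M)\big)$.*

*(b) If $\kappa\ge1$ and $\epsilon+\delta\le1$, then $A=\Omega\big(n\log_M\frac1{\epsilon+\delta}\big)$.*

Public samples already give $\epsilon=O(\kappa E)$ at constant $\delta$ when $\kappa\ge1$. Part (a) thus shows that even a sufficiently large constant-factor improvement needs the overhead of Theorem 1.

*Proof.* **A linear bound.** The run contains at least $E/3$ disjoint blocks of $\lceil1/\gamma\rceil$ consecutive samples. In expectation, a block uses at least $(1-1/e)n$ distinct entries. At most $n/2$ of them are in registers when the block begins. Hence $A\ge nE/25$, and so $T\le nE\le25A$.

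**A short list.** Let $J_i\subseteq[T]$ be the set of samples that contain entry $i$. Put $s=\lceil1040A/n\rceil=O(A/n)$. We show that, for some fixed $i$, the trace determines a list of at most $M^{5s}$ sets that contains $J_i$ with probability at least $0.95$.

Number the visible events, which are the accesses and the ends of samples. The *time* of an access is its number. The time of a delivery is the number of the next visible event.

A *stay* of entry $i$ consists of a read that brings it into a register, followed by the writes and deliveries from that register until the register is overwritten. Let $s_i$ be the total number of operations in the stays of entry $i$. Let $d_i$ be the sum, over these stays, of the time between the first and last operations.

Stays in one register do not overlap. Therefore
$$\mathbb E\sum_i(s_i+d_i/M)\le(A+nE)+(A+T)\le52A .$$
Fix an $i$ whose term has expectation at most $52A/n$. By Markov's inequality, $s_i\le s$ and $d_i\le Ms$ with probability at least $0.95$.

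Describe the stays of entry $i$ in the order in which they begin. For each operation, record whether the next operation of its stay is a write, a delivery or absent. Also record the time until that operation, or zero if it is absent.

This description and the trace determine $J_i$. Indeed, a decoder that runs through the trace always knows which cells hold entry $i$. They are cell $i$ and the cells written by stays already decoded, each until it is overwritten. The decoder therefore recognizes every read that begins a stay, and then decodes that stay.

After padding to length $s$, the number of descriptions with $s_i\le s$ and $d_i\le Ms$ is at most
$$3^s\binom{Ms+s}{s}\le(3e(M+1))^s\le M^{5s}.$$
Decoding all of them gives the list.

Now let $\mathcal D_0$ be entirely null, and let $\mathcal D_1$ have a record only in entry $i$. The trace and $J_i$ have the same joint law on both datasets.

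**Part (a).** Accept if some listed set of size at most $2E$ contains at least $E/4$ high answers.

On $\mathcal D_1$, the size of $J_i$ is $\mathsf{Binom}(T,\gamma)$ and its number of high answers is $\mathsf{Binom}(T,\gamma/2)$. By Chebyshev's inequality, the test accepts with probability at least $0.95-1/E-8/E\ge0.9$.

On $\mathcal D_0$, the answers are independent of each other and of the trace. A union bound over listed sets and their subsets bounds the acceptance probability by $M^{5s}4^Ee^{-\kappa E/4}$. Privacy therefore requires
$$0.4\le M^{5s}\,4^E\,e^{-\kappa E/8}.$$
For $\kappa\ge32$ this gives $5s\ln M\ge\kappa E/16$. Together with the linear bound, which also covers $\kappa<32$, this proves (a).

**Part (b).** Choose a listed set uniformly at random. Let $t$ be its least element, or $1$ if there is none, and accept if answer $t$ is high.

With probability at least $0.9$, the set $J_i$ is listed and nonempty. So $t\in J_i$ with probability at least $0.9M^{-5s}$. The acceptance probabilities on the two datasets then differ by at least $0.9(1/2-1/e)M^{-5s}$. Privacy bounds this difference by $e^\epsilon-1+\delta\le2(\epsilon+\delta)$. Hence $1/(\epsilon+\delta)\le20M^{5s}\le M^{10s}$, which proves (b). ∎

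**Corollary 4.** *Consider the noisy count with $\kappa\ge1$ in the setting of Theorem 1, with $\rho=p\kappa$. Suppose that $\gamma\le n^{-\Omega(1)}$, $M\le n/2$, $E\ge200$ and $T\le n^{a-1}$. Among samplers with indivisible records that satisfy parts 1 and 3 of Theorem 1, the least expected number of accesses is*
$$\Theta\Big(n\log_M n+nE\Big(1+\frac{\kappa}{\log M}\Big)\Big).$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, note that $\gamma\chi\le\gamma^{0.99}$ by (2). We claim that part 3 implies two guarantees:

- $(2+O(E\gamma\chi),\,1/2)$-DP;
- $(n^{-\Omega(1)},n^{-\Omega(1)})$-DP, provided $E\le\log n$.

In case 3(b), take $\delta=1/4$ and $\delta=1/n$, respectively. In case 3(a), both chi-square divergences between the product distributions are at most $e^{O(E\gamma\chi)}-1$. Markov's inequality for the likelihood ratio gives the first guarantee. Bounding total variation distance by the square root of the divergence gives the second.

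Since $2+O(E\gamma\chi)\le\kappa E/8$, Theorem 3(a) yields the second term of the bound. That term dominates when $E>\log n$. Otherwise Theorem 3(b) yields the first term. ∎

**Observations.** The list also recovers the usual logarithmic barrier for obliviousness. If the trace is independent of the samples, a listed set of size at least $E/2$ equals $J_i$ with probability at most $\gamma^{E/2}$. Hence $0.9\le M^{5s}\gamma^{E/2}$, and $A=\Omega(nE\log_M(1/\gamma))$. For constant $M$ and $\rho$, polynomially small $\gamma$ and at least $\log n$ epochs, amplification is therefore cheaper than oblivious sampling by a factor $\Theta(\log n)$.

Our results are asymptotic, and the constants in the upper bounds are large. The error term $Tn^{-a}$ is inverse-polynomial rather than negligible. The lower bounds do not cover samplers that encode several records together, as coding has recently been used to do in external-memory sorting [18]. Our upper bounds use no coding.

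## 6 Related Work

The problem and the threat model are due to Sasy and Ohrimenko [21]. Shi [22] gave an oblivious sampler for streams. Halevi and Kushilevitz [17] studied oblivious RAM for random indices, with sampling as an application. These works hide the sampled indices themselves. We know of no earlier sampler that keeps amplification with both constant overhead and constant private memory.

Differential obliviousness [9] requires the trace to be DP with respect to the input. For general RAM it still has a logarithmic lower bound [20]. Our relaxation is different: the trace is independent of the data but correlated with the samples, and we analyse it jointly with the answers. Balle, Bell and Gascón [5] obtain amplification in the shuffle model without a perfect shuffle.

Several ingredients have clear precedents.

- A shuffled array with dummies and periodic rebuilding appears in square-root oblivious RAM [15]. That scheme never reads a slot twice between rebuilds, whereas ours do.
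- Our free slots play a role similar to the clones of Feldman, McMillan and Talwar [13]. The same authors use dummies to mask observable batch sizes [14].
- The step from Lemma 2(a) to Theorem 1 is a form of the conditional composition of Choquette-Choo, Ganesh, Steinke and Thakurta [10], who bound posterior participation probabilities for matrix mechanisms.
- The competition between the entropy of a hidden path and the evidence along it is familiar from path detection [3] and directed polymers [12]. It motivates both of our bounds.
- Theorem 3 adapts the counting argument of [15] to a single record, and Appendix A uses Hajek's drift method [16].

## A Details of Local Remixing (§4.1)

**One window.** Condition on the extended view at the start of a window. Let $w$ be the distribution at that time, and assume
$$\|w\|_\infty\le n^{-0.99}.\tag{5}$$
Number the queries of the window $1,\dots,R$. Put $I_b=\{t:b\in S_t\}$ and $U=\{b:I_b\ne\emptyset\}$.

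We may draw a group label for every slot in advance and use it only if the slot is read. Let $\omega$ consist of these labels and the sets $I_b$. Its components for different slots are independent. Define
$$Y_{b,t}=\prod_{u\in I_b,\ u\le t}L_u,\qquad Z_t=\sum_bw(b)Y_{b,t}=z_1\cdots z_t,$$
and abbreviate $Y_b=Y_{b,R}$ and $Z=Z_R$. By Lemma 1, $\mathbb E_c[\,\cdot\,]=\mathbb E_0[Z^c\,\cdot\,]$ for quantities determined by this window.

Under $\mathbb P_0$, answer $t$ has law $\mu_0$ even when we condition on all of $\omega$ as well as on the past. Apply (1) from the last query to the first. For exponents $e_t\in\{0,\dots,p\}$ determined by $\omega$, this gives
$$\mathbb E_0\Big[\prod_tL_t^{e_t}\,\Big|\,\omega\Big]\le K^{|\{t:\,e_t\ge2\}|},\qquad\mathbb E_0[Z\mid\omega]=1.\tag{6}$$
Since $RK\gamma\le1$ by (2), we have, for $b\ne b'$,
$$\mathbb EK^{|I_b|}\le1+2RK\gamma,\qquad\mathbb EK^{|I_b\cap I_{b'}|}\le1+2RK\gamma^2 .\tag{7}$$
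Expanding $Z^2$ and using (2), (3) and (5)–(7) gives
$$\mathbb E_0(Z-1)^2\le2RK\gamma\,(\gamma+\|w\|_\infty)\le8\theta\gamma^{0.98}.\tag{8}$$

Let $w'$ be the distribution after the shuffles that end the window.

**Lemma 3.** *Assume (5). For $r\in\{2,p\}$ and $c\in\{0,1\}$,*
$$\mathbb E_c\big[\Phi_r(w')\,\mathbf 1\{w(U)\le1/2\}\big]\le(1-\theta/2)\,\Phi_r(w)+\theta\,\Gamma_r,$$
*where $\Gamma_2=24$ and $\Gamma_p=O(K^p)$.*

*Proof.* In this proof, hidden constants depend only on $p$. Let $f_g$ be the number of free slots in group $U_g$. By Lemma 1, $\Phi_r(w')=Z^{-r}(\Phi^{\rm out}+\Phi^{\rm in})$, where
$$\Phi^{\rm out}=N^{r-1}\sum_{b\notin U}w(b)^r,\qquad\Phi^{\rm in}=N^{r-1}\sum_{g:\,f_g\ge1}f_g^{1-r}\Big(\sum_{b\in U_g}w(b)Y_b\Big)^r .$$
We must bound the $\mathbb P_0$-expectation of $Z^{c-r}(\Phi^{\rm out}+\Phi^{\rm in})$ on the event $w(U)\le1/2$. On this event $Z\ge1/2$. Hence $Z^{c-r}\le2^r$, and by Taylor's theorem,
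$$Z^{c-r}\le1-(r-c)(Z-1)+O\big((Z-1)^2\big).$$

*Slots that were not read.* Both the event and $\Phi^{\rm out}$ depend only on $\omega$, so the linear term has expectation zero by (6). Moreover, $\Phi^{\rm out}\le\Phi_r(w)$ and $\mathbb E\Phi^{\rm out}=(1-\theta)\Phi_r(w)$. By (8), these slots contribute at most
$$\big(1-\theta+O(\theta\gamma^{0.98})\big)\Phi_r(w)\le(1-3\theta/4)\,\Phi_r(w).\tag{9}$$

*Slots that were read.* These contribute at most $2^r\,\mathbb E_0\Phi^{\rm in}$. Fix $g$ and expand the $r$-th power as a sum over tuples $(b_1,\dots,b_r)$ of free slots. Let $J$ be the set of slots in a tuple, and let $j=|J|$. The tuple is present when $J\subseteq U_g$. In that case $f_g\ge1+W$, where $W$ counts the free slots of $U_g$ outside $J$.

The variable $W$ is binomial with mean $(f-j)\theta/G\ge h/3$. It is independent of the components of $\omega$ that belong to $J$. Every binomial variable satisfies
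$$\mathbb E\frac1{(W+1)\cdots(W+r-1)}\le(\mathbb EW)^{1-r},$$
as one sees by shifting the index in the binomial sum. Therefore
$$\mathbb E(1+W)^{1-r}\le(r-1)!\,(3/h)^{r-1}.\tag{10}$$

By (6), $\mathbb E_0[Y_{b_1}\cdots Y_{b_r}\mid\omega]\le\prod_{b\in J}K^{|I_b|}$. For each slot $b$,
$$\mathbb E\big[\mathbf 1\{b\in U_g\}K^{|I_b|}\big]=\frac{(1-\gamma+\gamma K)^R-(1-\gamma)^R}{G}\le\frac{2RK\gamma}G\le\frac{4Kh}N .$$
By independence, the term of this tuple, including the factor $f_g^{1-r}$, has expectation at most
$$w(b_1)\cdots w(b_r)\cdot O(h^{1-r})\,(Kh/N)^j .$$

Classify the tuples by which of their coordinates are equal. There are $O(1)$ classes. Consider one whose distinct slots have multiplicities $r_1,\dots,r_j$. Since $\Phi_1(w)=1$, Hölder's inequality gives $\Phi_u(w)\le\Phi_r(w)^{(u-1)/(r-1)}$ for $1\le u\le r$. So the products $w(b_1)\cdots w(b_r)$ in this class sum to at most
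$$\prod_{l=1}^jN^{1-r_l}\Phi_{r_l}(w)\le N^{j-r}\,\Phi_r(w)^{(r-j)/(r-1)} .$$
Summing over the classes and the $G=N\theta/h$ groups, we obtain
$$\mathbb E_0\Phi^{\rm in}\le O(\theta)\sum_{j=1}^rK^j\Big(\frac{\Phi_r(w)}{h^{r-1}}\Big)^{\frac{r-j}{r-1}}\le O(\theta K^r)\Big(1+\frac{\Phi_r(w)}{h^{r-1}}\Big).$$

Since $h\ge C_1K^2/4$, we have $K^r/h^{r-1}\le4/C_1$. Choose $C_1$ so that the coefficient of $\Phi_r(w)$, after multiplication by $2^r$, is at most $\theta/4$ for both values of $r$. Together with (9), this proves the lemma with $\Gamma_r=O(K^r)$.

For $r=2$, the constant term comes only from tuples $(b,b')$ with $b\ne b'$, which we now bound more sharply. By (6), $\mathbb E_0[Y_bY_{b'}\mid\omega]\le K^{|I_b\cap I_{b'}|}$. By (3), (7) and $R\ge8K$,
$$\mathbb E\big[\mathbf 1\{b,b'\in U_g\}K^{|I_b\cap I_{b'}|}\big]\le\frac{\theta^2+2RK\gamma^2}{G^2}\le\frac{2\theta^2}{G^2}.$$
Using (10), these tuples contribute at most $2^2\cdot NG\cdot(3/h)\cdot2\theta^2/G^2=24\theta$. ∎

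Call the window *regular* if
$$w(U)\le1/2,\qquad|U|\le n^{0.01}\theta N,\qquad Y_{b,t}\le n^{0.01}\ \text{ for all }b,t.$$

**Lemma 4.** *Assume (5). Under each of $\mathbb P_0$ and $\mathbb P_1$, the window is regular with probability at least $1-n^{-a-2}$. In a regular window, every distribution $v$ that occurs, including $w'$, satisfies $\|v\|_\infty\le2n^{-0.98}$. If also $\gamma<n^{-0.9}$, then throughout the window*
$$q_t\le\tau,\qquad z_t\le1+\tau,\qquad|\Phi_2(v)-\Phi_2(w)|\le\Delta:=\theta n^{0.06}\le1 .$$

*Proof.* The first two conditions of regularity depend only on $\omega$, which has the same law under both measures. The mean of $w(U)$ is $\theta\le1/4$. By (5) and Hoeffding's inequality, the first condition fails with probability at most $\exp(-n^{0.99}/8)$. The mean of $|U|$ is $\theta N\ge1$. By a Chernoff bound, the second fails with probability at most $2^{-n^{0.01}}$.

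By (6) and (7), $\mathbb E_0Y_{b,t}^p\le2$. So the third condition fails with $\mathbb P_0$-probability at most $2NRn^{-p/100}\le n^{-2a-6}$. By (8), $\mathbb E_0Z^2\le2$, and the Cauchy–Schwarz inequality bounds its $\mathbb P_1$-probability of failure by $\sqrt2\,n^{-a-3}$. This proves the first claim.

In a regular window, each $v$ has the form $\tilde v/Z_t$ with $Z_t\ge1/2$. Here $\tilde v=w$ outside $U$, and $0\le\tilde v(b)\le n^{-0.98}$ on $U$. Averaging within groups preserves this form. The bound on $\|v\|_\infty$ follows.

Now let $\gamma<n^{-0.9}$, so that $\theta\le n^{-0.89}$. Then
$$|Z_t-1|\le|U|\,n^{-0.98}\le\Lambda\theta n^{0.03},\qquad q_t\le2|U|\,n^{-0.98}\le2\Lambda\theta n^{0.03}.$$
These give the bounds on $q_t$ and on $z_t=Z_t/Z_{t-1}$. Finally,
$$|\Phi_2(\tilde v)-\Phi_2(w)|\le N|U|\,n^{-1.96}\le\Lambda^2\theta n^{0.05}.$$
Also $\Phi_2(w)\le\Lambda n^{0.01}$ by (5), and $|Z_t^{-2}-1|=O(\theta n^{0.03})$. Hence $|\Phi_2(v)-\Phi_2(w)|=O(\theta n^{0.05})\le\Delta$. ∎

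**Proof of Lemma 2.** We may assume $T\le n^a$. Complete the last window with constant queries, and work under either measure. Let $w^{(j)}$ be the distribution after $j$ windows. Let $\mathcal G_j$ be the event that the first $j$ windows are regular and that $w^{(0)},\dots,w^{(j)}$ satisfy (5). Define $\mathcal G'_j$ in the same way, but without the condition on $w^{(j)}$. The event $\mathcal G_0$ always holds.

Put $\phi_j=\mathbb E[\Phi_p(w^{(j)})\mathbf 1_{\mathcal G'_j}]$. Then $\phi_0\le2^p$, and Lemma 3 gives
$$\phi_{j+1}\le(1-\theta/2)\phi_j+\theta\Gamma_p .$$
By (2), $\phi_j\le\max\{2^p,2\Gamma_p\}\le n$ for every $j$. A distribution that violates (5) has $\Phi_p\ge n^{p/100-1}$. Markov's inequality therefore gives
$$\mathbb P(\mathcal G'_j\setminus\mathcal G_j)\le n^{2-p/100}\le n^{-a-2}.$$
There are at most $T$ windows. Together with Lemma 4, this shows that all the events $\mathcal G_j$ hold, except with probability $2Tn^{-a-2}$.

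*Case (a).* The set $S_t$ is independent of $w_t$. Given $w_t$, the variable $q_t$ is thus a sum of independent terms with total mean $\gamma$. When $\|w_t\|_\infty\le2n^{-0.98}$, a Chernoff bound gives
$$\mathbb P\big(q_t>(1+\eta)\gamma\mid w_t\big)\le\exp(-\eta^2n^{0.08}/6).\tag{11}$$
Lemma 4 and a union bound over $t$ finish this case.

*Case (b).* Lemma 4 already bounds $q_t$ and $z_t$. Put $X_j=\Phi_2(w^{(j)})$ and $\lambda=\theta/\Delta^2$. Then $\lambda\ge n^{0.77}$ and $\lambda\Delta\le1$.

Condition on a history in $\mathcal G_j$, and let $\mathcal R$ be the event that the next window is regular. Its probability is at least $1-n^{-a-2}\ge1-\theta/4$. Using Lemmas 3 and 4, and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\begin{aligned}\mathbb E\big[e^{\lambda(X_{j+1}-X_j)}\mathbf 1_{\mathcal R}\big]&\le1+\lambda\big((1-\theta/2)X_j+24\theta-(1-\theta/4)X_j\big)+\lambda^2\Delta^2\\&=1+\lambda\theta\,(25-X_j/4).\end{aligned}$$
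This is at most $1$ when $X_j\ge100$. When $X_j<100$, we have $e^{\lambda X_{j+1}}\le e^{100\lambda+1}$ on $\mathcal R$. Since $X_0\le2$, induction gives
$$\mathbb E[e^{\lambda X_j}\mathbf 1_{\mathcal G_j}]\le(j+1)\,e^{100\lambda+1}.$$
Hence $\mathbb P(X_j>101,\ \mathcal G_j)\le(T+1)e^{1-\lambda}\le n^{-a-2}$.

Within a regular window, $\Phi_2$ changes by at most $1$. So $\Phi_2(w_t)\le102$ for all $t\le T$, and the total failure probability is at most $3Tn^{-a-2}\le Tn^{-a}$. ∎

## B Details of Rare Reshuffling (§4.2)

We prove Lemma 2(a) for the sampler of §4.2. Hidden constants depend only on $p$. Since $\rho\le1$, we have $\chi\le K-1=O(\rho)$.

Condition on the past and on a set $S_t$ with $q=q_t\le2\gamma$. Then $z=1+q(L-1)\ge1/2$. Under $\mathbb P_c$, the query multiplies $w(b)^p$ by a factor whose mean is $\mathbb E_0z^{c-p}$ for $b\notin S_t$, and $\mathbb E_0[L^pz^{c-p}]$ for $b\in S_t$.

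By Taylor's theorem, the first mean is at most $1+O(\gamma^2\rho)$. For the second, consider $L^pz^{c-p}$ as a function of $L$. Because $qL\le z$ and $z\ge1/2$, its second derivative is $O(L^{p-2})$. It therefore exceeds its tangent at $L=1$ by at most $O(L^p-1-p(L-1))$. By (1), the second mean is at most $1+O(\rho)$.

Each slot lies in $S_t$ with probability $\gamma$. Averaging over $S_t$ gives
$$\mathbb E_c\big[\Phi_p(w_{t+1})\mathbf 1\{q_t\le2\gamma\}\mid\text{past}\big]\le(1+O(\gamma\rho))\,\Phi_p(w_t)$$
between reshuffles. Each reshuffle makes $w$ uniform on the free slots, and then $\Phi_p(w)\le(2/\eta)^p$.

Restrict attention to the event that $q_u\le(1+\eta)\gamma$ for all $u<t$. If $c_0$ is small enough, the expectation of $\Phi_p(w_t)$ on this event is at most
$$(2/\eta)^p\,e^{O(\gamma\rho T_0)}\le n .$$
As in Appendix A, the probability that this event holds and $w_t$ violates (5) is at most $n^{-a-2}$. By (11), query $t$ is therefore the first with $q_t>(1+\eta)\gamma$ with probability at most $n^{-a}$. A union bound over $t$ proves Lemma 2(a) for this sampler, and with it Theorem 2. ∎
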